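# THE LIKELIHOOD RATIO TEST FOR MIXTURES WITHOUT THE DONSKER ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dacunha-Castelle and Gassiat expressed the limit of the likelihood ratio statistic for the size of a mixture as the supremum of a Gaussian process, assuming that the normalized scores form a Donsker class. We show that this assumption can be deleted. For identifiable Hölder kernels with a real parameter and two derivatives in quadratic mean at the true atoms, their formula always holds in $[0,\infty]$. The process may be discontinuous or unbounded, and the number of fitted populations may be finite or infinite. In every dimension we give a necessary and sufficient condition for tightness. For translations of a density $f$ with Hölder logarithm, the condition is $\int|\nabla^2f|^2/f<\infty$. For one Laplace population against two, the statistic diverges on a compact parameter set, and we find its Gumbel limit.

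## 1. Introduction

We consider the likelihood ratio test for the number of populations in a mixture. Let $(f_\gamma)_{\gamma\in\Gamma}$ be a family of densities, with $\Gamma\subset\mathbb R^k$ compact, and let the true density $g_0$ be a mixture of $q$ of them. Write $\Lambda_n(p)$ for twice the log-likelihood ratio of the best $p$-mixture to $g_0$. For $q=k=1$, the main result of Dacunha-Castelle and Gassiat (1997, Theorems 4.3 and 4.5) can be written

$$\Lambda_n(p)\Rightarrow\sup_{d\in\mathcal D}\xi(d)_+^2,\tag{1.1}$$

where $\mathcal D$ is a set of normalized scores and $\xi$ is a Gaussian process. They assume that the kernel has five derivatives, that $\mathcal D$ is a Donsker class, and that $\xi$ has continuous paths.

Much has been added since. Dacunha-Castelle and Gassiat (1999) treat general $q$. Chen and Chen (2001) and Garel (2005) lower the smoothness required for two populations. Gassiat (2002), Liu and Shao (2003) and Azaïs, Gassiat and Mercadier (2009) prove abstract versions of (1.1) under Donsker conditions. Such conditions are verified for finite mixtures of three times differentiable kernels by Gassiat and van Handel (2014), for translation families, and by Le, Pham, Rinaldo and Ho (2026). For $p=\infty$ and general $q$, Zhang and Volgushev (2025, 2026) verify them for Gaussian and Poisson kernels. In the other direction, the statistic diverges when the set of scores is too large; see Hartigan (1985), Fukumizu (2003) and Azaïs, Gassiat and Mercadier (2009).

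To our knowledge, every proof of (1.1) goes through a uniform central limit theorem for the normalized scores. The simplest case shows why this is restrictive. When $g_0=f_0$ is tested against two populations, the relevant scores are the functions

$$(f_\gamma-f_0-\gamma f_0')/f_0$$

divided by their norms. As $\gamma\to0$, the division magnifies every irregularity of the kernel. For the Laplace kernel these scores have no convergent subsequence. For other Lipschitz kernels they converge while $\xi$ keeps oscillating.

We avoid normalizing. With $n$ observations, a finite mixture model can be replaced by a grid whose size is polynomial in $n$. The maximum over this grid can be compared directly with a Gaussian maximum, whether or not the process has a limit. What remains is a question about a single Gaussian path. This leads to the following results.

- For a real parameter, (1.1) holds for all $q<p\le\infty$ with no Donsker or path condition. In every dimension, the statistic is tight if and only if an explicit Gaussian remainder is of quadratic order (Theorem 4.1).
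- For $p=\infty$, the formula needs neither derivatives nor identifiability (Theorem 4.3).
- For translation families with Hölder log-density, tightness is equivalent to finiteness of a second order Fisher information (Theorem 4.4).
- The method also gives a limit law in a divergent case, that of Laplace mixtures (Theorem 4.5).

Several ingredients are borrowed. We compare maxima by Lindeberg's method with a smoothed maximum, as in Chatterjee (2005). The idea of approximating suprema over non-Donsker classes through such a comparison is that of Chernozhukov, Chetverikov and Kato (2014). Gaussian approximations depending on $n$ were used for singular submodels of regular models by Mitchell, Allman and Rhodes (2019). The rank count in the proof of Theorem 4.1 is known for smooth kernels; see Le et al. (2026, Proposition 3.1).

Section 2 gives the setting and Section 3 the general comparison theorem. Section 4 contains the results on mixtures, and Section 5 shows by examples that they are sharp. The proofs are in Section 6.

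## 2. Hölder models

The observations $X_1,\dots,X_n$ are independent random vectors with law $P=g_0\nu$. All densities considered vanish where $g_0$ does, and we discard that set. Let $H=L^2(P)$, with norm $\|\cdot\|$. We represent a density $g$ by $h=g/g_0-1$, so that $Ph=0$. For a set $\mathcal H$ of such functions, put

$$\ell_n(h)=\sum_{i=1}^n\log(1+h(X_i)),\qquad \Lambda_n(\mathcal H)=2\sup_{h\in\mathcal H}\ell_n(h).$$

Let $\xi(u)=\sum_i\zeta_i\langle u,\phi_i\rangle$, where $(\phi_i)$ is an orthonormal basis of $H$ and the $\zeta_i$ are independent standard Gaussian variables. Each path of $\xi$ is linear on its domain of convergence. The Gaussian counterpart of $\Lambda_n$ is

$$Z_n(\mathcal H)=\sup_{h\in\mathcal H}Q(\sqrt n\,h),\qquad Q(u)=2\xi(u)-\|u\|^2.$$

The assumptions involve exponents $\alpha,\kappa\in(0,1]$ and a function $F\ge1$.

**(A1)** $\mathcal H=\{h_\theta:\theta\in\Theta\}$ contains $0$, the set $\Theta$ is bounded in a Euclidean space, and $|h_\theta-h_{\theta'}|\le F|\theta-\theta'|^\alpha$.

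**(A2)** $|h|\le F\|h\|^\kappa$ for all $h\in\mathcal H$, and $PF^r<\infty$ for some $r>2/\kappa$.

**Comments on the assumptions.**

- The parameter need not be identifiable.
- (A2) is a condition of Lindeberg type. For $\kappa<1$ it does not provide an envelope for the scores $h/\|h\|$.
- Both assumptions pass to the star hull $\mathcal H^*=\{th:0\le t\le1,\ h\in\mathcal H\}$, with a constant multiple of $F$.

We use two standard facts on Gaussian processes (Dudley (1999), Chapter 2; Ledoux and Talagrand (1991)).

**(F1)** Suppose the covering numbers $N(x)$ of $T\subset H$ grow at most like a power of $1/x$. Then almost surely the series for $\xi$ converges uniformly on $T$ and $\xi$ is uniformly continuous on $T$. Moreover, with an absolute constant $C$,

$$\mathbf E\sup_{u,v\in T,\ \|u-v\|\le\delta}|\xi(u)-\xi(v)|\le C\int_0^\delta\sqrt{\log N(x)}\,dx.$$

**(F2)** Let $T\subset H$ be countable, with norms at most $\sigma$. Either $\sup_T\xi=+\infty$ almost surely, or $\mathbf E\sup_T|\xi|<\infty$. In the second case $T$ is totally bounded, and $\sup_T|\xi|$ exceeds its mean by $\sigma x$ with probability at most $e^{-x^2/2}$.

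By continuity in the parameters, all suprema below reduce to countable ones.

## 3. Asymptotic results: general models

Let $d_{BL}$ be the bounded Lipschitz distance between the laws of two random vectors.

**Theorem 3.1.** *Assume (A1) and (A2), and fix $J$. There are $c,C>0$ such that, for all $n$ and all subsets $\mathcal H^1,\dots,\mathcal H^J$ of $\mathcal H$ containing $0$,*

$$d_{BL}\Big(\big(\Lambda_n(\mathcal H^j)\big)_{j\le J},\big(Z_n(\mathcal H^j)\big)_{j\le J}\Big)\le Cn^{-c}.$$

Neither vector has to be tight. If $\mathcal H=\mathcal H^*$, the sets $\sqrt n\,\mathcal H$ increase to a cone. Since $\sup_{\lambda\ge0}Q(\lambda d)=\xi(d)_+^2$ for a unit vector $d$, we obtain:

**Corollary 3.2.** *If (A1) and (A2) hold and $\mathcal H=\mathcal H^*\neq\{0\}$, then $\Lambda_n(\mathcal H)$ converges in distribution in $[0,\infty]$ to $\sup_{h\in\mathcal H,\,h\ne0}\xi(h/\|h\|)_+^2$.*

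## 4. Population mixtures

Let $\mathcal P_p$ be the set of probabilities on $\Gamma$ with at most $p$ atoms, and $\mathcal P_\infty$ the set of all probabilities on $\Gamma$. The true density is $g_0=\int f_\gamma\,dG_0$. Put

$$s_\gamma=f_\gamma/g_0,\qquad h_G=\int s_\gamma\,dG-1,\qquad\mathcal H_p=\{h_G:G\in\mathcal P_p\},$$

and write $\Lambda_n(p)=\Lambda_n(\mathcal H_p)$ and $Z_n(p)=Z_n(\mathcal H_p)$. The kernel is always assumed to satisfy

$$|s_\gamma-s_{\gamma'}|\le F|\gamma-\gamma'|^\alpha.\tag{4.1}$$

### 4.1. $q$ populations against $p$ populations

Let $G_0=\sum_{j\le q}\pi_j\delta_{\gamma_j}$, with $\pi_j>0$ and distinct interior points $\gamma_j$. Write $s_j=s_{\gamma_j}$ and $w(\gamma)=\min_j|\gamma-\gamma_j|^2$.

**(M1)** (4.1) holds, and $PF^r<\infty$ for some $r>4/\alpha$.

**(M2)** For each $j$ there are a vector $\dot s_j$ and a symmetric matrix $\ddot s_j$, with entries in $H$, such that

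$$\varepsilon_j(t):=s_{\gamma_j+t}-s_j-t\cdot\dot s_j-\tfrac12t^T\ddot s_jt\quad\text{satisfies}\quad\|\varepsilon_j(t)\|=o(|t|^2).$$

Let $\widehat V$ be the span of the $s_j$ and of the entries of the $\dot s_j$. It contains the constants. Let $V$ be its subspace of centered functions, let $\Pi$ be the orthogonal projection on $\widehat V^\perp$, and put $\rho_\gamma=\Pi s_\gamma$.

**(M3)** $\dim\widehat V=q(k+1)$, and there is $c_0>0$ such that $\|\int\rho_\gamma\,dG\|\ge c_0\int w\,dG$ for all $G\in\mathcal P_p$.

Define

$$\chi=\sup_VQ,\qquad W_m=\sup\Big\{Q\Big(\sum_{i=1}^m\lambda_i\rho_{\gamma^i}\Big):\lambda_i\ge0,\ \gamma^i\in\Gamma\Big\},\qquad W_\infty=\sup_mW_m.$$

The variable $\chi$ is chi-square with $q(k+1)-1$ degrees of freedom and is independent of the $W_m$. Consider two properties of the Gaussian paths as $t\to0$:

**(GB)** almost surely, $\xi(\varepsilon_j(t))=O(|t|^2)$ for every $j$;

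**(GC)** almost surely, $\xi(\varepsilon_j(t))=o(|t|^2)$ for every $j$.

**Theorem 4.1.** *Let $q<p\le\infty$ and assume (M1), (M2) and (M3).*

*(i) If (GB) holds, then $\Lambda_n(p)$ is tight and $W_{p-q}<\infty$ almost surely. Otherwise $\Lambda_n(p)-\Lambda_n(q)\to\infty$ in probability and $W_{p-q}=\infty$ almost surely.*

*(ii) Suppose that $k=1$, or that $p\in\{q+1,\infty\}$, or that (GC) holds. Then, in $[0,\infty]^2$,*

$$\big(\Lambda_n(q),\ \Lambda_n(p)-\Lambda_n(q)\big)\Rightarrow(\chi,\ W_{p-q}).$$

For $q=k=1$, the sum $\chi+W_{p-1}$ is the right side of (1.1). Dacunha-Castelle and Gassiat write their limit as the larger of two terms. With continuous paths the second never exceeds the first, because the closed cone generated by $\mathcal D$ is stable under adding multiples of $\dot s_1$.

The path properties can be checked on the kernel.

**Proposition 4.2.** *Assume (4.1) with $F\in H$, and (M2). Then $\xi(\varepsilon_j(t))=O(|t|^2\sqrt{\log(1/|t|)})$ almost surely. If $\|\varepsilon_j(t)\|=O(|t|^2/\sqrt{\log(1/|t|)})$ for all $j$, then (GB) holds. If this bound holds with $o$ in place of $O$, then (GC) holds.*

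**Comments on the assumptions.**

- Derivatives are required only at the $q$ true atoms, and only in $H$.
- If also $|\dot s_j|\le F$ and $|s_{\gamma_j+t}-s_j-t\cdot\dot s_j|\le F|t|^2$, then $r>2$ suffices in (M1); see Lemma 6.2. In this form the theorem covers the models of Le et al. (2026).
- Put $\sigma_j[t]=\frac12\Pi(t^T\ddot s_jt)$. As $\gamma\to\gamma_j$, the limit points of $\rho_\gamma/w(\gamma)$ are the $\sigma_j[\theta]$ with $|\theta|=1$. By compactness, (M3) therefore holds for finite $p$ if the relation
$$\sum_j\big(a_js_j+b_j\cdot\dot s_j+\operatorname{tr}(A_j\ddot s_j)\big)+\sum_{i\le p}\lambda_is_{\gamma^i}=0,$$
with $A_j$ positive semidefinite, $\lambda_i\ge0$ and $w(\gamma^i)>0$, forces all coefficients to vanish. This is the usual type of identifiability condition.
- Suppose that some $\varphi\in H$ satisfies
$$\langle\varphi,s_\gamma\rangle\ge c\,w(\gamma)\ \text{ on }\Gamma,\qquad\langle\varphi,s_j\rangle=0\ \text{ for all }j,\tag{4.2}$$
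with $c>0$. Each $\gamma_j$ is then an interior minimum, so $\varphi\perp\widehat V$ and the inequality in (M3) holds with $p=\infty$. For Gaussian and Poisson kernels one takes an unbiased estimator of $\prod_j|\gamma-\gamma_j|^2$, the polynomial used by Zhang and Volgushev (2025).

### 4.2. An arbitrary mixing distribution

Here $G_0$ is any probability on $\Gamma$.

**Theorem 4.3.** *Assume that (4.1) holds and that $\mathcal H_\infty\ne\{0\}$ satisfies (A2), with the same $F$. Then, in $[0,\infty]$,*

$$\Lambda_n(\infty)\Rightarrow Z_\infty:=\sup_{G:\,h_G\ne0}\xi\big(h_G/\|h_G\|\big)_+^2 .$$

For example, the theorem applies to every positive and jointly Hölder kernel on $\Gamma\times[0,1]^d$, with $\nu$ the Lebesgue measure. Indeed, the $h_G$ are then uniformly Hölder in $x$, of some order $a$, and so $\sup|h_G|\le C\|h_G\|^{2a/(2a+d)}$.

### 4.3. Translation mixtures

Let $f_\gamma=f(\cdot-\gamma)$, where $f$ is a positive density on $\mathbb R^k$ with

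$$|\log f(x)-\log f(y)|\le C|x-y|^\alpha\quad\text{for }|x-y|\le1.\tag{4.3}$$

Put $I_2(f)=\int|\nabla^2f|^2/f$ if the second distributional derivatives of $f$ are functions, and $I_2(f)=\infty$ otherwise. Let $G_0$ be as in Section 4.1.

**Theorem 4.4.** *Assume (4.3), and let $q<p\le\infty$. If $I_2(f)<\infty$, then the convergence in Theorem 4.1(ii) holds with a finite limit. If $I_2(f)=\infty$, then $\Lambda_n(p)\to\infty$ in probability.*

The first case includes the logistic and Student densities, and Huber's density, which is not twice differentiable everywhere. The second includes the Laplace density.

### 4.4. One Laplace population against two

**Theorem 4.5.** *Let $f(x)=\frac12e^{-|x|}$ and $g_0=f$, and let $\Gamma$ be a compact interval with $0$ in its interior. For every real $x$,*

$$\mathbf P\big(\Lambda_n(2)-\Lambda_n(1)\le2\log\log n-\log(12\pi^2)+x\big)\to\exp(-e^{-x/2}).$$

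For normal mixtures, Liu and Shao (2004) obtain a Gumbel law with centering $\log\log n$, caused by means that tend to infinity. Here the divergence comes from means that tend to the true one.

## 5. Sharpness of the results

Let $P$ be uniform on $[0,1]$, let $\Gamma$ be the unit ball, and let $G_0=\delta_0$. From distinct Rademacher functions, form a vector $e=(e_1,\dots,e_k)$, a quadratic form $\sigma[\gamma]$ with $\langle\sigma[\gamma],\sigma[\gamma']\rangle=(\gamma\cdot\gamma')^2$, and an array $(e_{il})$. Take finitely many distinct unit vectors $\theta_i$ and positive numbers $a_l\to0$, and set

$$s_\gamma=1+\eta\Big(\gamma\cdot e+\sigma[\gamma]+|\gamma|^2\sum_i\sum_{l\ge l_0}a_l\big(1-4l^2|\gamma-\theta_i/l|\big)_+e_{il}\Big).$$

For large $l_0$ the bumps have disjoint supports. For small $\eta>0$ this is a uniformly Lipschitz family of densities. It satisfies (M1), (M2) and, by (4.2), (M3) with $p=\infty$.

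**A finite limit without the Donsker property.** Take $k=1$, $\theta_1=1$ and $a_l=(2\log l)^{-1/2}$. Almost surely, $a_l\xi(e_{1l})$ has upper limit $1$ and lower limit $-1$. So (GB) holds, and (1.1) holds with a finite limit. However, the scores $d_l=\rho_{1/l}/\|\rho_{1/l}\|$ converge in $H$ while $\xi(d_l)$ does not converge. Hence $\mathcal D$ is not Donsker.

**The modulus in Proposition 4.2 is optimal.** The previous example shows that the $O$ bound does not give (GC). If instead $a_l\sqrt{\log l}\to\infty$, however slowly, then (GB) fails and the statistic diverges.

**The restriction in Theorem 4.1(ii) is needed.** Take $k=2$, $p=3$, $a_l=(2\log l)^{-1/2}$, and three vectors $\theta_i$ with sum zero. Again (GB) holds. Fix a small $\delta>0$, and take $l_0$ so large that the squared cosine between any two points of the bumps is at least $\frac14-\delta$. With positive probability,

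$$\sup_{|\theta|=1}|\xi(\sigma[\theta])|\le\delta\quad\text{and}\quad\sup_{i,l}a_l\xi(e_{il})\le1+\delta.$$

On this event, according as both atoms lie in bumps or not,

$$W_2\le\max\Big\{\frac{2(1+2\delta)^2}{5/4-\delta},\ (1+2\delta)^2+\delta^2\Big\}=\frac85+O(\delta).$$

By the Borel–Cantelli lemma there are random $l_i\sim(\eta\sqrt n/2)^{1/2}$ with $a_{l_i}\xi(e_{il_i})\to1$. Put the atoms of $G$ at the points $\theta_i/l_i$. Choose the weights so that the component of $\sqrt n\,h_G$ in $V$ maximizes $Q$. This prescribes a mean of order $n^{-1/2}$ for $G$, so the weights tend to $1/3$.

Then $\sqrt n\,\Pi h_G=\sum_i\lambda_i(\sigma[\theta_i]+a_{l_i}e_{il_i})$ with $\lambda_i\to2/3$. Hence $\liminf Z_n(3)\ge\chi+2-4\delta$ on the event above. The lower bound (6.6) below holds in any case. By Theorem 3.1, $\Lambda_n(3)$ therefore does not converge in law to $\chi+W_2$.

Two limitations remain. In this last situation we prove tightness and the approximation by $Z_n(p)$, but give no replacement formula for the limit. Also, (M1) includes a moment condition that the hypotheses of Dacunha-Castelle and Gassiat do not formally imply.

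## 6. Proofs

Throughout, $L=\log n$, and the constants $c,C>0$ may change from line to line.

**Proof of Theorem 3.1.** Let $B_n=\{h\in\mathcal H:\sqrt n\|h\|\le L\}$. The theorem follows from parts (ii) and (iii) of the next lemma, with $A_j=\mathcal H^j\cap B_n$.

**Lemma 6.1.** *Assume (A1) and (A2), and let $\varphi$ be a bounded function. With probability at least $1-Cn^{-c}$:*

*(i) for all $h\in B_n$,*

$$\Big|\sum_i(\varphi h)(X_i)-n\langle\varphi,h\rangle\Big|\le CL^{3/2},\qquad\Big|2\ell_n(h)-2\sum_ih(X_i)+n\|h\|^2\Big|\le Cn^{-c};$$

*(ii) for all $h\in\mathcal H\setminus B_n$, both $\ell_n(h)$ and $Q(\sqrt n\,h)$ are negative.*

*In addition:*

*(iii) for nonempty nonrandom $A_1,\dots,A_J\subset B_n$, the distance $d_{BL}$ between $(\Lambda_n(A_j))_j$ and $(Z_n(A_j))_j$ is at most $Cn^{-c}$.*

*Proof.* We may assume that $\mathcal H=\mathcal H^*$ and that $n$ is large. We discard events of probability $O(n^{-c})$.

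*Truncation.* Choose $1/r<a<\kappa/2$, and put $\tau=n^a$ and $b=\tau(L/\sqrt n)^\kappa$. Then $L/\sqrt n\le b\le n^{-c}$ and $n\tau^{-r}\le n^{-c}$. So we may assume $\max_iF(X_i)\le\tau$. For $h\in B_n$, let $\bar h=h1_{F\le\tau}$. By (A2) and $Ph=0$,

$$|\bar h|\le b,\qquad n|P\bar h|\le Cb\,n\tau^{-r},\qquad n\|h-\bar h\|^2\le Cb^2n\tau^{-r}.\tag{6.1}$$

*Discretization.* By (A1), any $A\subset B_n$ has a subset $A'$ of size at most $n^C$ such that each $h\in A$ satisfies $|h-h'|\le Fn^{-2}$ for some $h'\in A'$. Replacing $h$ by $h'$ changes each of

$$\sum_i(\varphi h)(X_i),\quad\sum_ih^2(X_i),\quad n\langle\varphi,h\rangle,\quad n\|h\|^2,\quad\sqrt n\,\xi(h)$$

by $O(n^{-1/2})$, uniformly. For the last quantity this follows from (F1) and Markov's inequality.

Apply Bernstein's inequality to $\varphi\bar h$ and $\bar h^2$, and the Gaussian tail bound to $\xi(h)$, with a union bound over $B_n'$. Together with (6.1), this gives the first bound of (i) and, on all of $B_n$,

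$$\Big|\sum_ih^2(X_i)-n\|h\|^2\Big|\le Cn^{-c},\qquad\sqrt n|\xi(h)|\le CL^{3/2}.$$

Since $\sum_i|h(X_i)|^3\le CbL^2$, expanding the logarithm completes (i).

On the sphere $\sqrt n\|h\|=L$, both $2\ell_n(h)$ and $Q(\sqrt n\,h)$ are at most $CL^{3/2}-L^2<0$. They are concave along rays and vanish at $0$. This gives (ii).

*Comparison.* Let $\psi_h=\bar h-P\bar h$. Up to errors $O(n^{-c})$, the variables $\Lambda_n(A_j)$ and $Z_n(A_j)$ equal $\max_{h\in A_j'}(x_h-n\|h\|^2)$, with respectively

$$x_h=2\sum_i\psi_h(X_i)\qquad\text{and}\qquad x_h=2\sqrt n\,\xi(\psi_h).$$

For the second, we used $\sqrt n\|h-\psi_h\|\le Cn^{-c}$ and a Gaussian union bound.

Let $\beta=b^{-1/3}$, and replace each maximum by

$$m_j(x)=\beta^{-1}\log\sum_{h\in A_j'}\exp\big(\beta(x_h-n\|h\|^2)\big).$$

The error is at most $CL/\beta$. Let $p_{jh}(x)=\partial m_j/\partial x_h$. For each $j$ these are probability weights, and $p_{jh}(x+ty)\le e^{2\beta|y|_\infty}p_{jh}(x)$ for $0\le t\le1$.

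The first three derivatives of $m_j$ in the direction $y$ are the mean, $\beta$ times the variance, and $\beta^2$ times the third central moment of $y$ under these weights. Let $\Phi=\phi(m_1,\dots,m_J)$, where $\phi$ and its derivatives up to order three are bounded by $1$. The chain rule and Hölder's inequality give

$$|\partial_y^3\Phi(x+ty)|\le C\beta^2e^{2\beta|y|_\infty}\sum_{j,h}p_{jh}(x)|y_h|^3.\tag{6.2}$$

Replace the $n$ vectors $(2\psi_h(X_i))_h$, one at a time, by independent centered Gaussian vectors with the same covariance. We claim that for both kinds of vector $y$,

$$\mathbf E\big[e^{2\beta|y|_\infty}|y_h|^3\big]\le CbL^2/n.$$

For the first kind, $|y|_\infty\le4b$ and $\mathbf Ey_h^2\le\sigma^2:=4L^2/n$. For the second, $\mathbf Ee^{|y|_\infty/\sigma}\le n^C$, so Jensen's inequality gives $\mathbf Ee^{4\beta|y|_\infty}\le n^{4C\beta\sigma}\le C$. The Cauchy–Schwarz inequality then gives the bound $C\sigma^3\le CbL^2/n$.

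At each replacement, the Taylor terms of order at most two have the same expectation. By (6.2), the total change in $\mathbf E\Phi$ is at most $C\beta^2bL^2=Cb^{1/3}L^2$. Finally, smoothing a bounded Lipschitz function at scale $\delta$ costs $C\delta$ and gives derivatives bounded by $C\delta^{-2}$. Taking for $\delta$ a small negative power of $n$ proves (iii). $\square$

We prove Theorem 4.3 and Proposition 4.2 next, since they are used for Theorem 4.1.

**Proof of Theorem 4.3.** By (4.1), $|s_\gamma-1|\le CF$. For finite $p$, the model $\mathcal H_p^*\subset\mathcal H_\infty$ therefore satisfies (A1) and (A2). Let $Z_p^*$ be the limit given for it by Corollary 3.2. By (F1), the map $G\mapsto(h_G,\xi(h_G))$ is continuous for weak convergence of $G$. Hence $Z_p^*\uparrow Z_\infty$, and the theorem follows if $Z_\infty=\infty$ almost surely.

Otherwise (F2) shows that $Z_\infty<\infty$ almost surely and that the scores are totally bounded. Since $\Lambda_n(\infty)\ge\Lambda_n(\mathcal H_p^*)$, it suffices to find, for each $\delta\in(0,\frac12)$, a finite $p$ with

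$$\limsup_n\mathbf P\big(\Lambda_n(\infty)>\Lambda_n(\mathcal H_p^*)+5\delta^2\big)\le\delta.\tag{6.3}$$

*The cone.* Let $\mathcal C$ be the closed cone generated by $\mathcal H_\infty$. It is convex and its bounded subsets are relatively compact. So the subspace $U=\mathcal C\cap(-\mathcal C)$ has finite dimension. The cone $\mathcal C'=\mathcal C\cap U^\perp$ contains no line, and it contains the projection $\tilde\rho_\gamma$ of $s_\gamma-1$ on $U^\perp$.

The barycenters of probabilities on the unit sphere of $\mathcal C'$ form a compact set. This set does not contain $0$ (compare Klee (1955)). Indeed, if it did, the integrals over a small ball about a support point and over its complement would be opposite nonzero elements of $\mathcal C'$. Hence there is $C_0$ such that, for all $G$,

$$\int\|\tilde\rho_\gamma\|\,dG\le C_0\Big\|\int\tilde\rho_\gamma\,dG\Big\|\le C_0\|h_G\|.$$

*Reduction to finitely many atoms.* Choose $K>1$ so that

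$$\mathbf P\Big(\sup_{x\ge K-1}\big(2x\sqrt{Z_\infty}-x^2\big)>-3\Big)\le\delta.$$

Partition $\{\gamma:\tilde\rho_\gamma\ne0\}$ into finitely many Borel cells, on each of which $\tilde\rho_\gamma/\|\tilde\rho_\gamma\|$ varies by at most $\delta/(2C_0K)$. Choose also a finite family of bounded functions that approximates every $u\in\mathcal C$ with $\|u\|\le K$ within $\delta$.

Let $u=\sqrt n\,h_G$ with $\|u\|\le K$, and take $\varphi$ in this family with $\|u-\varphi\|\le\delta$. By Richter (1957), the integrals of $N$ integrable functions under a probability are reproduced by a probability with at most $N+1$ atoms. Apply this to the following functions of $\gamma$:

- the coordinates of the projection of $s_\gamma-1$ on $U$;
- the product of $\|\tilde\rho_\gamma\|$ with the indicator of each cell;
- $\sum_is_\gamma(X_i)$ and $\sum_i(\varphi s_\gamma)(X_i)$.

We obtain $G'\in\mathcal P_p$, where $p$ does not depend on $n$, $G$ or the data. The first two groups of constraints give $\|u'-u\|\le\delta$ for $u'=\sqrt n\,h_{G'}$.

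Apply $\log y\le y-1$ to $y=(1+h_G)(1-\varphi/\sqrt n)$ at each observation. This gives

$$2\ell_n(h_G)\le2\sum_ih_G(X_i)-\frac2n\sum_i(\varphi u)(X_i)+\frac1n\sum_i\varphi^2(X_i)+Cn^{-1/2}.$$

The right side is unchanged when $G$ is replaced by $G'$. By Lemma 6.1(i) for $\mathcal H_p^*$, uniformly in $G$,

$$2\ell_n(h_G)\le2\ell_n(h_{G'})+\|u'-\varphi\|^2+o_P(1)\le2\ell_n(h_{G'})+4\delta^2+o_P(1).\tag{6.4}$$

If $\|u\|=K$, then $h_{G'}$ lies in the nonrandom set $A=\{h\in\mathcal H_p:K-1\le\sqrt n\|h\|\le K+1\}$. By Lemma 6.1(iii) and the choice of $K$, we have $\Lambda_n(A)\le-2$ with probability at least $1-\delta-o(1)$. With such probability, (6.4) makes $\ell_n$ negative on the sphere $\|u\|=K$, and hence beyond it by concavity. Inside the sphere, (6.4) gives (6.3). $\square$

**Proof of Proposition 4.2.** On the shell $2^{-i-1}<|t|\le2^{-i}$, the map $t\mapsto\varepsilon_j(t)/|t|^2$ is $\alpha$-Hölder into $H$ with constant $C8^i$. Its image has covering numbers at most $(C8^i/x)^{k/\alpha}$. Let $\omega_i$ be the larger of $1/i$ and the supremum of its norm.

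By (F1), the supremum of $|\xi|$ on this image has mean at most $C\omega_i\sqrt i$. By (F2) and the Borel–Cantelli lemma, this supremum is $O(\omega_i\sqrt i)$ almost surely. All three assertions follow. $\square$

**Proof of Theorem 4.1.** Partition $\Gamma$ into Borel sets $\Gamma_j$ on which $w(\gamma)=|\gamma-\gamma_j|^2$.

**Lemma 6.2.** *Assume (4.1) with $F\in H$. Suppose that the $s_j$ are linearly independent and that $\int w\,dG\le C\|h_G\|$ on $\mathcal P_p$. Then $|h_G|\le CF\|h_G\|^{\alpha/2}$ on $\mathcal P_p$.*

*Under (M2) and (M3), both suppositions hold, and more precisely*

$$\int w\,dG+\sum_j|G(\Gamma_j)-\pi_j|+\sum_j\Big|\int_{\Gamma_j}(\gamma-\gamma_j)\,dG\Big|\le C\|h_G\|.\tag{6.5}$$

*If moreover $|\dot s_j|\le F$ and $|s_{\gamma_j+t}-s_j-t\cdot\dot s_j|\le F|t|^2$, then $|h_G|\le CF\|h_G\|$.*

*Proof.* By (4.1) and Jensen's inequality,

$$\Big|h_G-\sum_j(G(\Gamma_j)-\pi_j)s_j\Big|\le F\Big(\int w\,dG\Big)^{\alpha/2}\le CF\|h_G\|^{\alpha/2}.$$

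Take norms. As $\|h_G\|$ is bounded, linear independence gives $|G(\Gamma_j)-\pi_j|\le C\|h_G\|^{\alpha/2}$. Since $0\le s_j\le1/\pi_j$, the first assertion follows.

Under (M3), $c_0\int w\,dG\le\|\Pi h_G\|\le\|h_G\|$. By (M2),

$$h_G=\sum_j(G(\Gamma_j)-\pi_j)s_j+\sum_j\dot s_j\cdot\int_{\Gamma_j}(\gamma-\gamma_j)\,dG+R,\qquad\|R\|\le C\int w\,dG.$$

Linear independence gives (6.5). Under the last hypothesis $|R|\le F\int w\,dG$, which gives the last assertion. $\square$

Thus (A2) holds on $\mathcal H_p$. Suppose first that $p$ is finite. By Theorem 3.1, it is enough to study $Z_n(q)$ and $Z_n(p)$. Writing $\rho_G=\int\rho_\gamma\,dG$, orthogonality gives

$$Q(\sqrt n\,h_G)\le\chi+Q(\sqrt n\,\rho_G).$$

*Lower bound.* Fix $u=v+\sum_{i\le p-q}\lambda_i\rho_{\gamma^i}$, with $v\in V$ and $\lambda_i\ge0$. Write

$$u=\sum_i\lambda_is_{\gamma^i}+\sum_j(a_js_j+b_j\cdot\dot s_j).$$

Taking means gives $\sum\lambda_i+\sum a_j=0$. So for large $n$,

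$$G_n=\sum_i\frac{\lambda_i}{\sqrt n}\delta_{\gamma^i}+\sum_j\Big(\pi_j+\frac{a_j}{\sqrt n}\Big)\delta_{\gamma_j+b_j/(\pi_j\sqrt n)}$$

belongs to $\mathcal P_p$, and $\sqrt n\,h_{G_n}\to u$ in $H$. Hence $Q(\sqrt n\,h_{G_n})\to Q(u)$ in probability. Using a countable dense set of parameters $(v,\lambda_i,\gamma^i)$, we get

$$\min\{Z_n(p),\ \chi+W_{p-q}\}\to\chi+W_{p-q}\quad\text{in probability in }[0,\infty].\tag{6.6}$$

This also holds for $p=q$, with $W_0=0$.

*The null model.* By Lemma 6.1(ii), we may restrict $Z_n(q)$ to $\sqrt n\|h_G\|\le L$. By (6.5), such a $G$ has exactly one atom in each $\Gamma_j$, at distance $O(L/\sqrt n)$ from $\gamma_j$. Now

$$\rho_{\gamma_j+t}=\sigma_j[t]+\Pi\varepsilon_j(t),\qquad\xi(\Pi\varepsilon_j(t))=\xi(\varepsilon_j(t))+o(|t|^2),\tag{6.7}$$

the second relation because $\widehat V$ has finite dimension. Proposition 4.2 gives $\xi(\rho_{\gamma_j+t})=O(|t|^{3/2})$, so $\sqrt n\,\xi(\rho_G)\to0$ uniformly. With (6.6), this shows that $Z_n(q)\to\chi$ in probability.

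*Tightness.* Let $S=\sup_{w(\gamma)>0}|\xi(\rho_\gamma)|/w(\gamma)$. By (6.7) and continuity, (GB) is equivalent to $S<\infty$ almost surely. Note that $\|\rho_\gamma\|\le Cw(\gamma)$. If (GB) fails, (F2) gives $W_1=\infty$ almost surely, and (6.6) gives divergence. If (GB) holds, (M3) gives

$$|\xi(\rho_G)|\le(S/c_0)\|\rho_G\|.\tag{6.8}$$

Hence $W_{p-q}\le S^2/c_0^2$ and $Z_n(p)\le\chi+S^2/c_0^2$. This proves (i), and also (ii) when (GB) fails.

*Upper bound.* Fix a path with $S<\infty$, satisfying (GC) if that is assumed. Let $G=G_n$ attain $Z_n(p)$. We show that

$$\limsup_nQ(\sqrt n\,\rho_G)\le W_{p-q}.\tag{6.9}$$

In doing so we may pass to subsequences. Since $Q(\sqrt n\,h_G)\ge0$, (6.8) gives $\sqrt n\|h_G\|=O(1)$.

Fix $j$. Let $\gamma_j+t_1,\dots,\gamma_j+t_m$ be the distinct atoms of $G$ within $n^{-1/8}$ of $\gamma_j$, with weights $a_i$. By (6.5), the other atoms in $\Gamma_j$ have total mass $O(n^{-1/4})$ and first absolute moment $O(n^{-3/8})$ about $\gamma_j$. Therefore

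$$A:=\sum a_i\to\pi_j,\qquad z:=\sum a_it_i=o(n^{-1/4}),\qquad\lambda:=\sqrt n\sum a_i|t_i|^2=O(1).$$

In particular $m\ge1$. Let $u=\sqrt n\sum a_i\rho_{\gamma_j+t_i}$. We claim that there is a nonnegative combination $u'$ of at most $m-1$ of the vectors $\rho_\gamma$ such that

$$\|u'-u\|\to0,\qquad\xi(u')\ge\xi(u)-o(1).\tag{6.10}$$

Making this replacement for each $j$ leaves at most $p-q$ terms in $\sqrt n\,\rho_G$ and lowers $Q$ by at most $o(1)$. So the claim implies (6.9). There are four cases.

1. *$m=1$.* Then $\lambda=\sqrt n|z|^2/A\to0$, and we take $u'=0$.

2. *$k=1$ and $m\ge2$.* The vectors $\rho_{\gamma_j+t_i}/|t_i|^2$ with $t_i\ne0$ are within $o(1)$ of one another, by (6.7). Select the one at which $\xi$ is largest, and let $u'$ be $\lambda$ times this vector. Then (6.10) holds, without any continuity of $\xi$.

3. *$p=q+1$ and $m\ge2$.* Then $m=2$. If $n^{1/4}a_1|t_1|\to0$, then also $n^{1/4}a_2|t_2|\to0$. The heavier atom then contributes $o(1)$ to $\lambda$, and we delete its term. If $n^{1/4}a_1|t_1|$ is bounded away from $0$, the directions of $t_1$ and $t_2$ are asymptotically opposite. Since $\sigma_j$ is even, the selection of case 2 applies.

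4. *(GC) holds.* By (6.7), we may replace $u$ by $\sqrt n\sum a_i\sigma_j[t_i]$, with an error $o(1)$ both in norm and in $\xi$. This vector is a linear function of the matrix $\sqrt n\sum a_it_it_i^T$, which differs by $o(1)$ from
$$\sqrt n\sum_ia_i(t_i-z/A)(t_i-z/A)^T.$$
The latter is bounded, positive semidefinite and of rank at most $m-1$. Write it as $\sum_{l<m}y_ly_l^T$. By (6.7) and (GC), the vector $u'=\sum_{l<m}n^2\rho_{\gamma_j+y_l/n}$ satisfies (6.10).

By (6.6) and (6.9), $Z_n(p)\to\chi+W_{p-q}$ in probability. This proves (ii) for finite $p$.

*The case $p=\infty$.* Theorem 4.3 applies. We have $Z_n(\infty)\uparrow Z_\infty$. Orthogonality gives $Z_\infty\le\chi+W_\infty$, and (6.6) for all finite $p$ gives the reverse inequality. If (GB) fails, divergence follows from the case $p=q+1$. If (GB) holds, then $W_\infty<\infty$ by (6.8). For finite $p\ge q$, Theorem 3.1 gives $(\Lambda_n(q),\Lambda_n(\mathcal H_p^*))\Rightarrow(\chi,Z_p^*)$. By (6.3), we may let $p\to\infty$ in this joint convergence. $\square$

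**Proof of Theorem 4.4.** By (4.3), $g_0$ and all the $f_\gamma$ are uniformly comparable to $f$, and (M1) holds with $F$ constant. Division by $g_0$ is an isomorphism from $E=L^2(dx/f)$ onto $H$. Translations act on $E$ as a locally bounded, strongly continuous group.

*Identifiability.* The characteristic function $\hat f$ does not vanish near $0$. For small $\delta>0$, the trigonometric polynomial

$$T(\gamma)=\prod_{j\le q}\sum_{a\le k}\big(1-\cos\delta(\gamma-\gamma_j)_a\big)=\sum_\omega c_\omega e^{i\omega\cdot\gamma}$$

is comparable to $w$ on $\Gamma$, and $\hat f\neq0$ at its frequencies. The bounded function $\varphi(x)=\operatorname{Re}\sum_\omega c_\omega e^{i\omega\cdot x}/\hat f(\omega)$ has $\langle\varphi,s_\gamma\rangle=T(\gamma)$. So (4.2) holds, and $\int w\,dG\le C\langle\varphi,h_G\rangle\le C\|h_G\|$.

A linear relation among the $s_j$, and the $\dot s_j$ when they exist, gives $\sum_j(a_j+ib_j\cdot\omega)e^{i\omega\cdot\gamma_j}=0$ near $\omega=0$. It is therefore trivial. By Lemma 6.2, Theorem 3.1 applies for every finite $p$, whatever the value of $I_2(f)$. Moreover (M2) implies (M3).

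*Sufficiency.* Let $I_2(f)<\infty$. On each unit cube, $f$ is comparable to a constant and $\int|\nabla f|^2\le C\int(f^2+|\nabla^2f|^2)$. Summing over cubes gives $\nabla f\in E$. Define

$$A_t\psi=\int_0^1(1-v)\,\psi(\cdot-vt)\,dv.$$

With $\dot s_j=-\nabla f_{\gamma_j}/g_0$ and $\ddot s_j=\nabla^2f_{\gamma_j}/g_0$, Taylor's formula reads

$$g_0\,\varepsilon_j(t)=\sum_{a,b}t_at_b\,(A_t-A_0)\,\partial_a\partial_bf_{\gamma_j}.$$

Strong continuity gives (M2). By (F1), (GC) follows if, for each $\psi\in E$, the set $\{A_t\psi:|t|\le1\}$ has polynomial covering numbers in $E$.

Let $\psi_z$ be the restriction of $\psi$ to $z+[0,1)^k$, for $z\in\mathbb Z^k$. The supports of the functions $(A_t-A_{t'})\psi_z$ have bounded overlap. By Plancherel's formula,

$$\|(A_t-A_{t'})\psi\|_E^2\le C\int|\Psi(t\cdot\omega)-\Psi(t'\cdot\omega)|^2\,d\mu(\omega),$$

where

$$\Psi(y)=\frac{1+iy-e^{iy}}{y^2},\qquad d\mu=\sum_z\frac{|\hat\psi_z(\omega)|^2}{f(z)}\,d\omega.$$

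The measure $\mu$ is finite. The function $\Psi$ is smooth with $\Psi'(y)=O(y^{-2})$, so it has bounded variation. For a function of bounded variation, the class $\{\omega\mapsto\Psi(t\cdot\omega)\}$ has polynomial covering numbers in $L^2$ of any finite measure (Nolan and Pollard (1987), Lemma 22). Thus (GC) holds, and Theorem 4.1 applies.

*Necessity.* Suppose that $\Lambda_n(p)$ does not tend to infinity in probability. Then neither does $Z_n(q+1)$. Call $u\in H$ *tangent* if every positive multiple of $u$ is the limit of a sequence $\sqrt n\,h_{G_n}$ with $G_n\in\mathcal P_{q+1}$. By (F2) and the argument for (6.6), every sequence of tangent unit vectors has a convergent subsequence.

Fix a unit vector $\theta$ and $m\in\{1,2\}$. Suppose that for small $\tau>0$ there are nonzero tangent vectors $u_\tau$ such that, for every $\varphi\in C_c^\infty$,

$$\langle\varphi,u_\tau\rangle=\frac{\tau^m}{m!}\int(\partial_\theta^m\varphi)f_{\gamma_1}+o(\tau^m).\tag{6.11}$$

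Along some sequence $\tau\to0$, we have $u_\tau/\|u_\tau\|\to d\ne0$. Taking $\varphi$ with $\langle\varphi,d\rangle\ne0$ shows that $\|u_\tau\|/\tau^m$ has a finite limit along this sequence. By (6.11), the distribution $\partial_\theta^mf_{\gamma_1}$ is then a multiple of $d\,g_0$. Hence $\partial_\theta^mf\in E$.

For $m=1$, take $u_\tau=s_{\gamma_1+\tau\theta}-s_1$. It is tangent, by moving mass from $\gamma_1$ to $\gamma_1+\tau\theta$. So $\nabla f\in E$, and by strong continuity $\gamma\mapsto s_\gamma$ is differentiable in $H$.

For $m=2$, take $u_\tau=s_{\gamma_1+\tau\theta}-s_1-\tau\theta\cdot\dot s_1$. It is tangent, by also shifting the remaining mass at $\gamma_1$. In both cases the Fourier transform shows that $u_\tau\ne0$. Thus $\partial_\theta^2f\in E$ for all $\theta$, and polarization gives $I_2(f)<\infty$. $\square$

**Proof of Theorem 4.5.** By the first part of the previous proof, Theorem 3.1 applies. Since $d_{BL}$ is invariant under translations, it suffices to treat $Z_n(2)-Z_n(1)$.

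*The residual process.* Let $d(x)=\operatorname{sgn}x$. For $t>0$,

$$s_t=\cosh t+d\sinh t+k_t,\qquad k_t(x)=(e^{2x-t}-e^t)1_{0<x<t},$$

and negative $t$ is obtained by reflection. Hence there is an orthogonal decomposition

$$s_t-1=b(t)\,d+\rho_t,\qquad b(t)=\operatorname{sgn}(t)(1-e^{-|t|}),$$

with $\rho_t=k_t-2(Pk_t)1_{x>0}$ for $t>0$. We have $\rho_t\neq0$ for $t\ne0$, and $\|\rho_t\|^2=\frac23|t|^3(1+O(|t|))$.

Also $\langle\rho_t,\rho_{t'}\rangle\ge0$. For opposite signs the supports are disjoint. For equal signs, this is a positive multiple of the covariance of two increasing functions of $|x|$ on a half-line.

Let $\mathsf B_+(x)=\xi(f^{-1/2}1_{(0,x)})$ and $\mathsf B_-(x)=\xi(f^{-1/2}1_{(-x,0)})$. These are independent Brownian motions. Integration by parts gives $\xi(\rho_{\pm t})=-\sqrt2\int_0^t\mathsf B_\pm+O(t^2)$ almost surely. So $Y(t)=\xi(\rho_t)/\|\rho_t\|$ satisfies

$$Y(\pm t)=U_\pm(\log(1/t))+O(\sqrt t),\qquad U_\pm(v)=-\sqrt3\,e^{3v/2}\int_0^{e^{-v}}\mathsf B_\pm.$$

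The processes $U_\pm$ are independent, stationary and Gaussian, with covariance

$$\tfrac12\big(3e^{-|v|/2}-e^{-3|v|/2}\big)=1-\tfrac38v^2+o(v^2).$$

We use Theorem 8.2.5 of Leadbetter, Lindgren and Rootzén (1983). It concerns a centered stationary Gaussian process whose covariance is $1-\lambda_2v^2/2+o(v^2)$ at $0$ and $o(1/\log v)$ at infinity. If $T,y\to\infty$ and $T\sqrt{\lambda_2}\,e^{-y^2/2}/(2\pi)\to\tau$, then the maximum over $[0,T]$ is at most $y$ with probability tending to $e^{-\tau}$. Here $\lambda_2=3/4$.

Call $t\in\Gamma$ *large* if $|t|\ge n^{-1/3}L^6$, and *small* if $|t|\le n^{-1/3}/L$. Let $M_n$ be the maximum of $Y$ over large $t$. The intermediate range and the range $|t|\ge1/L$ have logarithmic length $O(\log L)$. On both, $\sup Y^2=o_P(\log L)$. The rest of the large range consists of two intervals, each of logarithmic length asymptotic to $L/3$, on which $Y$ and $U_\pm$ differ by $O(L^{-1/2})$. Therefore

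$$\mathbf P\big(M_n^2\le2\log L-\log(12\pi^2)+x\big)\to\exp(-e^{-x/2}).\tag{6.12}$$

*Reduction to $M_n$.* The following bounds hold uniformly in $t$ and in $a\in[0,1]$, with probability tending to one.

- For small $t$, we have $\sqrt n\|\rho_t\|\le CL^{-3/2}$. By the law of the iterated logarithm, $Q(\sqrt n\,a\rho_t)=o_P(1)$.
- For intermediate $t$, we have $Q(\sqrt n\,a\rho_t)\le o_P(\log L)$.
- For large $t$, we have $Q(\sqrt n\,a\rho_t)\le M_n^2$. This quantity is negative if $a\ge\frac12$, since then $\sqrt n\,a\|\rho_t\|\ge cL^9$.

Let $G=a\delta_t+(1-a)\delta_{t'}$ with $a\le\frac12$, and put $y=\sqrt n\,(ab(t)+(1-a)b(t'))$. Then

$$Q(\sqrt n\,h_G)=Q(yd)+Q(\sqrt n\,a\rho_t)+Q(\sqrt n(1-a)\rho_{t'})-2na(1-a)\langle\rho_t,\rho_{t'}\rangle.\tag{6.13}$$

The last term is nonpositive, and the third is at most $o_P(\log L)$. If $t$ is not large, the whole sum is at most $o_P(\log L)$. If $t$ is large, the sum is negative unless $|y|\le L$ and $\sqrt n\,a\|\rho_t\|\le L$. In that case

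$$a|t|\le CLn^{-1/2}|t|^{-1/2}\le Cn^{-1/3}L^{-2},$$

and the bound on $y$ forces $t'$ to be small. Hence $Z_n(2)\le\xi(d)^2+M_n^2+o_P(1)$.

Conversely, choose a large $t$ with $Y(t)=M_n$, then $a$ with $\sqrt n\,a\|\rho_t\|=M_n$, then $t'$ with $y=\xi(d)$. By the same estimate $t'$ is small, and the last term of (6.13) is $O(M_nL^{-3/2})$. Thus

$$Z_n(2)=\xi(d)^2+M_n^2+o_P(1).$$

For $a=0$, (6.13) is negative unless $|y|\le L$, and then $t'$ is small. So $Z_n(1)=\xi(d)^2+o_P(1)$. The theorem now follows from (6.12). $\square$
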